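# The Price of Robust Face Recovery in Polyhedral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral regularization can recover the face of a signal from noisy linear observations, with an error proportional to the noise level. We determine how small the proportionality constant can be. Take any polyhedral gauge on $\mathbb R^N$ and any operator. Let the signals be arbitrarily strong, and let an oracle tune the parameter knowing both signal and noise. Require a unique minimizer with the correct face, for every model of dimension at most $k$. For $k=o(N)$, the worst prediction error over these models is at least $(1-o(1))\,\varepsilon\sqrt{k+1}$ under noise of norm at most $\varepsilon$. It is at least $(1-o(1))\,\sigma\sqrt{2k\log N}$ under white Gaussian noise of variance $\sigma^2$, at any fixed success probability above $1/2$. Soft thresholding attains both bounds. For large $N$ the same orders hold for every $k\le N$. The leading constants hold only when $k=o(N)$, since otherwise the regular simplex does better.

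## I. Introduction

### A. Face Recovery and Its Error

A vector $x_0\in\mathbb R^N$ is observed through $y=\Phi x_0+w$, where $\Phi\in\mathbb R^{Q\times N}$ and $w$ is a noise. Let $H=(h_i)$ be a finite family whose convex hull $K$ contains $0$ in its interior, and let $J_H(x)=\max_i\langle x,h_i\rangle$ be the associated polyhedral gauge. The estimator is

$$x^\star\in\operatorname*{argmin}_{x\in\mathbb R^N}\ \tfrac12\|y-\Phi x\|^2+\lambda J_H(x). \tag{$P_\lambda(y)$}$$

The $H$-support of $x$ is the set of indices attaining the maximum in $J_H(x)$. It specifies the face of the unit ball met by the ray through $x$.

Vaiter, Peyré and Fadili [1] proved that, under restricted injectivity and a criterion $\mathrm{IC}_H>0$, small noise and a suitable $\lambda$ give a unique solution with the $H$-support of $x_0$. The error is then $O(\|w\|)$, with a constant depending on $H$, $\Phi$ and the face.

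Since their framework allows every polytope, one may hope to make this constant small by designing $H$ and $\Phi$. We show how far such a design can go.

### B. The Sparse Benchmark

Take $J_H=\|\cdot\|_1$, $\Phi=\mathrm{Id}$ and a strong $k$-sparse signal. The support is recovered once $\lambda$ exceeds every noise entry outside it. Each of the $k$ active entries is then shrunk by $\lambda$. This costs about $\sqrt k$ for noise of unit norm, and about $\sqrt{2k\log N}$ for standard Gaussian noise. Least squares on the true support has errors at most $1$ and about $\sqrt k$, respectively.

Convexity alone does not force this loss. Consider the group $\ell^1$–$\ell^2$ norm with blocks of size $g\ge\log N$. A signal with $t$ active blocks lies in a model of dimension $k=tg$. Block soft thresholding recovers the model of a strong signal with errors at most $\sqrt{t+1}$ and $O(\sqrt k)$, respectively. We prove that no *polyhedral* gauge avoids the loss.

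### C. Prior Work

The criterion of [1] extends that of Fuchs [2] and is generalized further in [3]. Graczyk, Schneider, Skalski and Tardivel [4], extending a Lasso result of Wainwright [5], show that an irrepresentability condition is necessary for recovering a polyhedral pattern with probability above $1/2$. The last assertion of our Lemma 1 is a variant of this fact and of [1, Prop. 1]. These works do not bound the error from below uniformly over gauges.

The closest lower bounds are those of Bellec [6]. They apply to any seminorm, are expressed through quantities that depend on the penalty, and are evaluated for the Lasso and the nuclear norm. The bias $\lambda\|e_F\|$ below is an instance of his large signal bias. Our task is to show that face recovery forces it to be large for every polytope.

Celentano and Montanari [7] bound the error of convex penalties for Gaussian designs in a proportional regime, without requiring model recovery. The conflict between selection and risk found by Leeb and Pötscher [8] comes from weak signals, whereas our bounds persist for arbitrarily strong ones. We know of no earlier bound of the present kind that covers all polyhedral gauges and all operators.

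The proofs borrow three geometric ideas.

- Our centered faces are a face-by-face version of the perfectly centered polytopes of [9], [10].
- Dissecting a polytope along chains of nearest points goes back to Rogers [11].
- Using Šidák's inequality [12] at a level of order $\sqrt{\log(M/m)}$ comes from volume estimates for polytopes with few facets; see Ball and Pajor [13], who follow Gluskin.

## II. Contributions

Write $J=J_H$. The subdifferential $\partial J(x)$ is the face of $K$ on which $\langle x,\cdot\rangle$ is maximal. Two vectors have the same $H$-support exactly when they have the same subdifferential.

**Definition 1.** The *model* of a nonempty face $F$ of $K$ is $\mathcal M_F=\{x:\partial J(x)=F\}$. It is a relatively open cone spanning $T_F=(F-F)^\perp$. Its *dimension* is $d(F)=N-\dim F$.

For the $\ell^1$ norm, $d(F)$ is the sparsity. For the $\ell^\infty$ norm and $x\neq0$, it is one plus the number of unsaturated entries.

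**Definition 2.** The *recovery set* $\mathcal G(x_0,R)$ consists of the $w\in\mathbb R^Q$ for which there exists $\lambda>0$ such that $(P_\lambda(\Phi x_0+w))$ has a unique solution $x^\star$, and

$$\partial J(x^\star)=\partial J(x_0),\qquad \|\Phi(x^\star-x_0)\|\le R.$$

Here $\lambda$ may depend on both $x_0$ and $w$, so our lower bounds apply to every tuning rule. The set $\mathcal G(x_0,R)$ is semialgebraic, hence measurable. Since $\mathcal G(tx_0,tR)=t\,\mathcal G(x_0,R)$ for $t>0$, we normalize the noise level to $1$.

Fix $p\in(1/2,1)$, and let $\gamma$ denote the standard Gaussian measure.

**Definition 3.** Let $1\le k\le N$.

- $A_k(H,\Phi)$ is the infimum of the $R$ such that every model of dimension $1,\dots,k$ contains an $x_0$ for which $\mathcal G(x_0,R)$ contains the closed unit ball.
- $B_k(H,\Phi)$ is defined in the same way, with the requirement $\gamma(\mathcal G(x_0,R))\ge p$.

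An empty infimum is $+\infty$. We write $A(N,k)$ and $B(N,k)$ for the infima of these quantities over all $H$, $Q$ and $\Phi$.

Only one signal per model has to be recovered, and its amplitude is unrestricted. If $\Phi$ has norm at most $L$ on each $T_F$ with $d(F)\le k$, the lower bounds below, divided by $L$, also apply to $\|x^\star-x_0\|$.

### A. Bounded Noise

Our first result concerns the noise model of [1].

**Theorem 1.** *For all $H$, $\Phi$ and $1\le k\le N$, one has $A_k(H,\Phi)\ge\sqrt{k/(2\pi e)}$. If $k<N$, then also*

$$A_k(H,\Phi)\ge\Big(1-\frac{3}{\sqrt{\log(N/k)}}\Big)\sqrt{k+1}.$$

### B. Gaussian Noise

**Theorem 2.** *There are constants $C,c,N_0>0$, depending only on $p\in(1/2,1)$, such that for all $H$, $\Phi$ and $1\le k<N$,*

$$B_k(H,\Phi)\ge\Big(1-\frac{C}{\sqrt{\log(N/k)}}\Big)\sqrt{2k\log N}.$$

*Moreover, $B_k(H,\Phi)\ge c\sqrt{k\log N}$ whenever $N\ge N_0$ and $1\le k\le N$.*

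The main term contains $\log N$, rather than the $\log(N/k)$ of minimax sparse estimation. When $k$ is proportional to $N$, face recovery therefore costs a squared prediction error of order $N\log N$. Unregularized least squares has expected squared prediction error at most $N$.

### C. Sharpness

The first example below is classical soft thresholding.

**Proposition 1.** *Let $\Phi=\mathrm{Id}$. The bounds*

$$A_k\le\sqrt{\kappa+1},\qquad B_k\le\sqrt{2\kappa\log N}+C\sqrt k,$$

*with $C$ depending only on $p$, hold in the following two cases:*

1. *$J$ is the $\ell^1$ norm, and $\kappa=k$;*
2. *$K$ is a regular simplex centered at $0$, and $\kappa=\max_{1\le j\le k}j\big(1-\frac{j}{N+1}\big)$.*

**Corollary 1.** *Let $N\to\infty$ and $1\le k=k(N)\le N$. Then $A(N,k)\asymp\sqrt k$ and $B(N,k)\asymp\sqrt{k\log N}$. Each of the relations*

$$A(N,k)\sim\sqrt{k+1},\qquad B(N,k)\sim\sqrt{2k\log N}$$

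*holds if, and only if, $k/N\to0$.*

We do not determine the leading constants when $k$ is proportional to $N$. For instance, our bounds place $A(N,N)/\sqrt N$ between $(2\pi e)^{-1/2}\approx0.24$ and $1/2+o(1)$.

### D. Identifiable Models

If $\Phi$ has small rank, some models may be lost even without noise. Discarding them does not remove the obstruction. Call a model *identifiable* if each of its vectors $x_0$ is the unique minimizer of $J$ on $\{x:\Phi x=\Phi x_0\}$.

**Theorem 3.** *Assume that $(P_\lambda(y))$ has a unique solution for all $y$ and $\lambda>0$. Restrict Definition 3 to identifiable models. Then Theorems 1 and 2 remain true with $N$ replaced throughout by $\operatorname{rank}\Phi$.*

For a given $H$, the assumption holds for almost every $\Phi$, by the uniqueness criterion in [4].

## III. Proofs

We attach a region of $\mathbb R^Q$ to each chain of faces of $K$. These regions are disjoint and there are many chains, so some region has small Gaussian measure. Face recovery with a small error would make that region too large.

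### A. Preparatory Lemmata

For a nonempty face $F$ of $K$, set

$$E_F=\Phi T_F,\qquad L_F=\{\eta:\Phi^*\eta\in\operatorname{aff}F\},\qquad D_F=\{\eta:\Phi^*\eta\in F\}.$$

Suppose that $\Phi$ is injective on $T_F$, and take any $\xi\in F$. There is a unique $e_F\in E_F$ with $\langle e_F,\Phi x\rangle=\langle\xi,x\rangle$ for all $x\in T_F$. It does not depend on $\xi$, and

$$L_F=e_F+E_F^\perp.$$

One has $e_K=0$. If $F\ne K$, then $0\notin\operatorname{aff}F$, so $e_F\neq0$, and we put

$$\hat e_F=e_F/\|e_F\|,\qquad C_F=(D_F-e_F)/\|e_F\|\subset E_F^\perp.$$

For subsets of $E_F^\perp$, the symbol $\gamma$ refers to the standard Gaussian measure of that subspace. We decompose $w=w_\parallel+w_\perp$ along $E_F\oplus E_F^\perp$.

**Definition 4.** The face $F$ is *centered* if $\Phi$ is injective on $T_F$ and $\Phi^*e_F\in\operatorname{ri}F$.

For proper faces, this is a geometric form of the hypotheses of [1, Thm. 1]. The face $K$ is always centered. If a proper face $F$ is centered, then $C_F$ is convex and contains $0$, so $\beta C_F$ increases with $\beta$.

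**Lemma 1.** *Let $F\ne K$ and $x_0\in\mathcal M_F$. If $w\in\mathcal G(x_0,R)$, then $\Phi$ is injective on $T_F$ and*

$$w_\perp\in\beta C_F\quad\text{for some }\ 0<\beta\le R+\langle w,\hat e_F\rangle. \tag{1}$$

*If $F$ is not centered, then $\mathcal G(x_0,R)$ lies in a closed half-space whose boundary contains $0$.*

*Proof.* A vector $x$ solves $(P_\lambda(y))$ exactly when $\Phi^*(y-\Phi x)/\lambda\in\partial J(x)$. Let $\lambda$ and $x^\star$ be as in Definition 2, so that $\eta=(y-\Phi x^\star)/\lambda\in D_F$.

If $z\in T_F\cap\operatorname{Ker}\Phi$, then $x^\star+tz$ belongs to $\mathcal M_F$ for small $t$ and is also a solution. Uniqueness gives $z=0$.

Project the identity $w-\Phi(x^\star-x_0)=\lambda\eta$ onto $E_F$ and $E_F^\perp$. This gives

$$\Phi(x^\star-x_0)=w_\parallel-\lambda e_F,\qquad w_\perp=\lambda(\eta-e_F).$$

Hence (1) holds with $\beta=\lambda\|e_F\|$.

Now suppose that $\mathcal G(x_0,R)$ is nonempty and $F$ is not centered. Then $\Phi^*e_F\in\operatorname{aff}F\setminus\operatorname{ri}F$. So $F$ has a facet $G$, defined in $\operatorname{aff}F$ by an affine inequality $\ell\le0$, with $\ell(\Phi^*e_F)\ge0$. Let $g\in E_F^\perp$ be such that

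$$\ell(\Phi^*(e_F+v))=\ell(\Phi^*e_F)+\langle g,v\rangle\qquad(v\in E_F^\perp).$$

For every $w\in\mathcal G(x_0,R)$, the inequality $\ell(\Phi^*\eta)\le0$ gives $\langle g,w\rangle\le0$. It remains to exclude $g=0$.

If $g=0$, then $\ell\circ\Phi^*$ vanishes on $L_F$. Thus $\Phi^*\eta\in G$ and $\Phi^*E_F^\perp\subset T_G^\perp$. The last inclusion means $\Phi T_G\subset E_F$. Choose $z\in\mathcal M_G$ and $z'\in T_F$ with $\Phi z'=\Phi z$. Since $\langle z,\cdot\rangle$ is not constant on $F$, we have $z\ne z'$.

For small $t>0$, the vector $x^\star-tz'$ lies in $\mathcal M_F$. The point $\Phi^*\eta$ then maximizes both $\langle x^\star-tz',\cdot\rangle$ and $\langle tz,\cdot\rangle$ on $K$, so it maximizes their sum. Therefore $x^\star+t(z-z')$ is a second solution, a contradiction. ∎

Let $F$ be centered and let $G$ be a centered facet of $F$. Then $E_F$ is a hyperplane of $E_G$. Also $e_G\in L_F$ and $e_G\neq e_F$. Hence

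$$e_G-e_F=\delta_{F,G}\,u_{F,G},\qquad \|e_G\|^2=\|e_F\|^2+\delta_{F,G}^2, \tag{2}$$

where $\delta_{F,G}>0$ and $u_{F,G}$ is a unit vector spanning $E_G\cap E_F^\perp$. We define

$$s(F,G)=\delta_{F,G}/\|e_G\|=\operatorname{dist}(\hat e_G,E_F).$$

In particular $s(K,G)=1$.

Inside $L_F$, the set $L_G$ is the hyperplane $\langle u_{F,G},\eta-e_F\rangle=\delta_{F,G}$. Consequently, if $F$ and all its facets are centered,

$$D_F-e_F=\{v\in E_F^\perp:\ \langle u_{F,G},v\rangle\le\delta_{F,G}\text{ for every facet }G\text{ of }F\}. \tag{3}$$

A *chain* of length $m\geq1$ is a sequence $\mathbf F=(F_0,\dots,F_m)$ of centered faces in which $F_0=K$ and each $F_j$ is a facet of $F_{j-1}$. For $\beta\ge0$, its *tile* is

$$W(\mathbf F,\beta)=\Big\{\sum_{j=1}^m\alpha_j\hat e_{F_j}+\beta(\hat e_{F_m}+v)\ :\ \alpha_j>0,\ v\in C_{F_m}\Big\}.$$

By (2), the vectors $\hat e_{F_1},\dots,\hat e_{F_j}$ form a basis of $E_{F_j}$. Thus, in $E_{F_m}$,

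$$|\det(\hat e_{F_1},\dots,\hat e_{F_m})|=\prod_{j=1}^m s(F_{j-1},F_j). \tag{4}$$

**Lemma 2.** *Distinct chains of length $m$ have disjoint tiles, even when their parameters $\beta$ differ. For $\beta>0$,*

$$\gamma(W(\mathbf F,\beta))\ge\gamma(\beta C_{F_m})\,\frac{e^{-(\beta+\sqrt m)^2/2}}{(2\pi m)^{m/2}}\prod_{j=1}^m s(F_{j-1},F_j).$$

*Proof.* Let $\eta\in W(\mathbf F,\beta)$. Then $\Phi^*\eta=\sum_{j=1}^m a_j\xi_j$, where all $a_j>0$, $\xi_j=\Phi^*e_{F_j}\in\operatorname{ri}F_j$ for $j<m$, and $\xi_m\in\operatorname{ri}F_m$. Put

$$\zeta_j=\frac{\sum_{i\ge j}a_i\xi_i}{\sum_{i\ge j}a_i}\in\operatorname{ri}F_j.$$

The ray from $0$ through $\Phi^*\eta$ leaves $K$ at $\zeta_1$. This determines $\zeta_1$ and $F_1$.

For $j<m$, the point $\zeta_j$ lies strictly between $\xi_j\in\operatorname{ri}F_j$ and the relative boundary point $\zeta_{j+1}$. So the ray from $\xi_j$ through $\zeta_j$ leaves $F_j$ at $\zeta_{j+1}$. This determines $\zeta_{j+1}$ and $F_{j+1}$. By induction, $\eta$ determines the chain.

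The tile is the orthogonal product of $\beta C_{F_m}$ and the set

$$\Big\{\beta\hat e_{F_m}+\sum_j\alpha_j\hat e_{F_j}:\ \alpha_j>0\Big\}\subset E_{F_m}.$$

Keep the part of this set where every $\alpha_j<m^{-1/2}$. Its points have norm at most $\beta+\sqrt m$. By (4), its volume is $m^{-m/2}\prod_j s(F_{j-1},F_j)$. Bounding the Gaussian density from below on this part gives the claim. ∎

Let $M_F$ be the number of facets of $F$. For $\dim F\ge1$, one has $M_F\ge N-d(F)+1$. The next lemma is the main step.

**Lemma 3.** *Let $1\le m\le N/3$. Assume that every face with $d(F)\le m$ is centered. Assume also that, whenever $d(F)<m$, at least half of the facets $G$ of $F$ satisfy $s(F,G)\ge1/(2\sqrt m)$.*

*Then some face $F$ with $d(F)=m$ satisfies, for every $\beta>0$,*

$$(\beta+\sqrt m)^2+2\log\frac1{\gamma(\beta C_F)}\ge m(\tau^2-5),\qquad\text{where }\ \tau=\sqrt{2\log(M_F/m)}. \tag{5}$$

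*Moreover, $\tau\ge\sqrt{\log(N/m)}>1$.*

*Proof.* The last assertion follows from $M_F/m\ge N/m-1$ and from $(x-1)^2\ge x$ for $x\ge3$.

Suppose that every face $F$ with $d(F)=m$ violates (5) at some $\beta_F>0$. Since $2\log 11<5$, this gives

$$\gamma(\beta_FC_F)\,e^{-(\beta_F+\sqrt m)^2/2}>(11m/M_F)^m. \tag{6}$$

Build a random chain of length $m$ by choosing, at each step, a uniform facet among those with $s\ge1/(2\sqrt m)$.

The number of facets cannot increase along a chain. Indeed, each facet of $F_j$ is the intersection of $F_j$ with another facet of $F_{j-1}$. A chain ending at $F$ therefore has probability

$$\mathbb P(\mathbf F)\le\prod_{j=0}^{m-1}\frac2{M_{F_j}}\le\Big(\frac2{M_F}\Big)^m.$$

If $\mathbb P(\mathbf F)>0$, Lemma 2 and (6) give

$$\gamma(W(\mathbf F,\beta_F))>\Big(\frac{11}{2\sqrt{2\pi}\,M_F}\Big)^m>\Big(\frac2{M_F}\Big)^m\ge\mathbb P(\mathbf F).$$

Summing over these chains, we obtain disjoint sets of total Gaussian measure greater than $1$, which is impossible. ∎

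Let $\Psi(z)=\mathbb P(Z>z)$ for a standard normal variable $Z$. For $z\ge0$,

$$\frac{e^{-(z+1)^2/2}}{\sqrt{2\pi}}\le\Psi(z)\le\frac{e^{-z^2/2}}2,\qquad 1-2\Psi(z)\ge\frac23\min(z,1). \tag{7}$$

The lower bound on $\Psi$ comes from integrating the density over $[z,z+1]$. The last inequality follows from concavity and $1-2\Psi(1)>2/3$.

**Lemma 4.** *Let $S=\{v:\langle u_i,v\rangle\le z_i\text{ for all }i\}$, for finitely many unit vectors $u_i$ and numbers $z_i>0$. Then*

$$\log\frac1{\gamma(S)}\le\frac32\sum_i\max(1,1/z_i)\,e^{-z_i^2/2}.$$

*Proof.* Šidák's inequality [12] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\gamma(S)\ge\prod_i(1-2\Psi(z_i))$. Now apply $-\log(1-t)\le t/(1-t)$ and (7). ∎

### B. Proof of Theorem 1

Let $R>A_k(H,\Phi)$ be finite. The unit ball lies in no half-space through $0$. By Lemma 1, every face with $d(F)\le k$ is centered.

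**1. Each $C_F$ contains a ball.** Let $1\le d(F)\le k$. Taking $w=-\hat e_F$ in (1) shows that $R>1$. Put $a=\sqrt{R^2-1}$.

For a unit vector $v\in E_F^\perp$, apply (1) to the unit vector $w=(av-\hat e_F)/R$. We get $(a/R)v\in\beta C_F$ with $\beta\le R-1/R=a^2/R$. Therefore

$$\{v\in E_F^\perp:\|v\|\le1/a\}\subset C_F. \tag{8}$$

If $1\le d(F)<k$, then (3) and (8) give $\delta_{F,G}\ge\|e_F\|/a$ for every facet $G$. By (2),

$$s(F,G)\ge(1+a^2)^{-1/2}=1/R. \tag{9}$$

This also holds for $F=K$.

**2. The bound for all $k$.** Fix a face $F$ with $d(F)=k$. A face of codimension $j$ is a facet of at least $j$ faces, because its normal cone is pointed and $j$-dimensional. So at least $k!$ chains end at $F$.

Their tiles $W(\mathbf F,0)$ are disjoint cones in $E_F$. Each contains the open simplex with vertices $0,\hat e_{F_1},\dots,\hat e_{F_k}$. This simplex lies in the unit ball, and by (4) and (9) its volume is at least $R^{-k}/k!$.

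The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence $R^{-k}\le(2\pi e/k)^{k/2}$, that is, $R\ge\sqrt{k/(2\pi e)}$.

**3. The sharp bound.** We may assume that $\log(N/k)>9$ and $R^2\le k+1$, since otherwise there is nothing to prove. By (9), Lemma 3 applies with $m=k$. It provides a face $F$ with $\tau>3$.

The set $C_F$ is an intersection of at most $M_F$ half-spaces of $E_F^\perp$. Take $\beta=a\tau$. By (8), the bounding hyperplanes of $\beta C_F$ are at distance at least $\tau$ from $0$. Lemma 4 gives

$$\log\frac1{\gamma(\beta C_F)}\le\frac32M_Fe^{-\tau^2/2}=\frac32k.$$

Thus (5) yields $(a\tau+\sqrt k)^2\ge k(\tau^2-8)$. Since $\tau^2-8\ge(\tau-2)^2$ for $\tau\ge3$, we obtain $a\ge(1-3/\tau)\sqrt k$. Finally,

$$R=\sqrt{1+a^2}\ge(1-3/\tau)\sqrt{k+1}.$$

As $\tau\ge\sqrt{\log(N/k)}$, letting $R$ decrease to $A_k(H,\Phi)$ finishes the proof. ∎

### C. Proof of Theorem 2

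Set $p'=(2p+1)/4$, so that $1/2<p'<p$. Choose $t_0>0$ and $r\in(0,1]$ with

$$\Psi(t_0)=p-p',\qquad 1-\Psi(r)\le p'.$$

Let $R>B_k(H,\Phi)$ be finite, and put $b=R+t_0$. Since $p>1/2$, Lemma 1 shows that every face with $d(F)\le k$ is centered. Removing the event $\langle w,\hat e_F\rangle>t_0$ in (1) gives

$$\gamma(bC_F)\ge p'>1/2\qquad(1\le d(F)\le k). \tag{10}$$

It suffices to prove the first inequality of the theorem for $b$, because $t_0$ can be absorbed into $C$. By enlarging $C$, we may assume that $N/k$ exceeds any prescribed constant depending on $p$. In particular $N$ is large, and $M_F\ge N/2$ whenever $d(F)\le k$. We may also assume that $b^2\le2k\log N$.

**1. A face has few close facets.** We claim that, if $d(F)<k$,

$$\sum_{G\text{ facet of }F}\Psi\big(b\,s(F,G)\big)\le2. \tag{11}$$

Fix a facet $G$, and abbreviate $u=u_{F,G}$, $\delta=\delta_{F,G}$ and $s=s(F,G)$. In $E_F^\perp=\mathbb Ru\oplus E_G^\perp$, consider

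$$Z_G=\{\alpha u+v:\ \alpha>bs,\ v\in bC_G\}.$$

By (10), $\gamma(Z_G)\ge\Psi(bs)/2$. For $z=\alpha u+v\in Z_G$,

$$e_F+\frac\delta\alpha z=e_G+\frac\delta\alpha v\ \in\ e_G+\frac{bs}\alpha(D_G-e_G).$$

Since $bs/\alpha<1$ and $G$ is centered, $\Phi^*$ maps this point into $\operatorname{ri}G$. Thus the ray from $\Phi^*e_F$ in the direction $\Phi^*z$ leaves $F$ through $\operatorname{ri}G$. The sets $Z_G$ are therefore disjoint, which proves (11).

**2. Lemma 3 applies.** By (7) and (11), the number of facets with $b\,s(F,G)<\sqrt{\log N}$ is at most

$$2\sqrt{2\pi}\,e^{(\sqrt{\log N}+1)^2/2}\le N/4\le M_F/2$$

for large $N$. The other facets satisfy $s(F,G)\ge1/\sqrt{2k}$. So Lemma 3 applies with $m=k$, and also with $m=k-1$ when $k\ge2$.

**3. The case $k\le\log N$.** Take $m=k$ and $\beta=b$ in (5). With (10), this gives $(b+\sqrt k)^2\ge k(\tau^2-8)$, hence $b\ge\sqrt k\,(\tau-3)$.

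Here $\tau^2\ge2\log(N/(2\log N))$, so $\tau\ge\sqrt{2\log N}-1$ for large $N$. Therefore

$$b\ge\sqrt k\,\big(\sqrt{2\log N}-4\big),$$

which implies the required bound.

**4. The case $k>\log N$.** The choice $\beta=b$ would now give only $\log(N/k)$ in place of $\log N$. We use a smaller $\beta$, and control the loss of Gaussian measure through (11).

Let $F$ and $\tau$ be given by Lemma 3 with $m=k-1$, and write $M=M_F$. All facets of $F$ are centered. By (3),

$$bC_F=\{v:\langle u_{F,G},v\rangle\le z_G\text{ for all }G\},\qquad z_G=b\,\delta_{F,G}/\|e_F\|.$$

Inequality (10) gives $z_G\ge r$. Since $z_G\ge b\,s(F,G)$, inequality (11) gives $\sum_G\Psi(z_G)\le2$. Put

$$z_*=\sqrt{2\log M}-1,\qquad \rho=\min(1,\tau/z_*).$$

We claim that

$$\log\frac1{\gamma(\rho bC_F)}\le\frac{10m}r. \tag{12}$$

If $\rho=1$, this follows from (10). Otherwise $\rho z_*=\tau>1$, and we apply Lemma 4 to the numbers $\rho z_G$.

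The facets with $z_G\ge z_*$ contribute at most $\frac32Me^{-\tau^2/2}=\frac32m$.

For the remaining facets, let $r\le z<z_*$. First,

$$\max\Big(1,\frac1{\rho z}\Big)\le\frac{z_*}z\le\frac{1+z_*-z}r\le\frac{e^{z_*-z}}r.$$

Next, the function $f(z)=\frac12(z+1)^2-\frac12\rho^2z^2$ has derivative at least $1$ on $[0,\infty)$, and $f(z_*)=\log m$. So $f(z)\le\log m-(z_*-z)$. Combining these two estimates with (7),

$$\max\Big(1,\frac1{\rho z}\Big)e^{-\rho^2z^2/2}\le\frac mr\,e^{-(z+1)^2/2}\le\sqrt{2\pi}\,\frac mr\,\Psi(z).$$

These facets thus contribute at most $3\sqrt{2\pi}\,m/r$. Since $\frac32+3\sqrt{2\pi}<10$, inequality (12) follows.

Now take $\beta=\rho b$ in (5). By (12), $(\rho b+\sqrt m)^2\ge m(\tau^2-5-20/r)$. Hence

$$\rho b\ge\sqrt m\,(\tau-C_1),\qquad C_1=1+\sqrt{5+20/r}.$$

As $\rho\le\tau/z_*$, we conclude that

$$b\ge\sqrt m\;z_*\,(1-C_1/\tau).$$

For large $N$, we have $m\ge k(1-1/\log N)$, $z_*\ge\sqrt{2\log N}-2$ and $\tau\ge\sqrt{\log(N/k)}$. This proves the first inequality of the theorem.

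**5. The bound for all $k$.** Choose $\theta\in(0,1/2]$ with $C/\sqrt{\log(1/\theta)}\le1/2$. For $N\ge1/\theta$, the integer $k'=\min(k,\lfloor\theta N\rfloor)$ satisfies $k'\ge\theta k/2$. Since $B_k$ is nondecreasing in $k$,

$$B_k\ge B_{k'}\ge\tfrac12\sqrt{2k'\log N}\ge\tfrac12\sqrt{\theta k\log N}.\qquad∎$$

### D. Proofs of Proposition 1 and Corollary 1

Here $\Phi=\mathrm{Id}$, so $E_F=T_F$ and $D_F=F$. We first check, in both examples, that

$$\{v\in T_F^\perp:\|v\|_\infty\le\kappa^{-1/2}\}\subset C_F\qquad(1\le d(F)\le k). \tag{13}$$

For the $\ell^1$ norm and $d(F)=j$, the vector $e_F$ is a sign vector with $j$ nonzero entries. The set $F-e_F$ is the cube $[-1,1]^{N-j}$ on the other coordinates. This gives (13).

For the simplex, put $n=N+1$ and identify $\mathbb R^N$ with the zero-sum hyperplane of $\mathbb R^n$. The norm $\|\cdot\|_\infty$ is taken in $\mathbb R^n$. Up to scaling, $J(x)=\max_ix_i$. A face with $d(F)=j$ has an $H$-support $I$ of size $n-j$, and

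$$e_F=\frac{\mathbf 1_I}{|I|}-\frac{\mathbf 1}n,\qquad \|e_F\|^2=\frac j{n|I|}.$$

The space $T_F^\perp$ consists of the zero-sum vectors supported on $I$. Within it, $F-e_F$ is defined by $v_i\ge-1/|I|$. Since $|I|^2\|e_F\|^2=j(1-j/n)\le\kappa$, inclusion (13) follows.

Given $w$, take $\beta=\sqrt\kappa\,\|w_\perp\|_\infty$, or an arbitrarily small $\beta>0$ if $w_\perp=0$. Set

$$\lambda=\beta/\|e_F\|,\qquad x^\star=x_0+w_\parallel-\beta\hat e_F.$$

By (13), $(y-x^\star)/\lambda=e_F+w_\perp/\lambda\in F$. Choose $x_0\in\mathcal M_F$ at distance greater than $R$ from the relative boundary of $\mathcal M_F$. Whenever $\|w_\parallel\|+\beta\le R$, the vector $x^\star$ lies in $\mathcal M_F$ and solves $(P_\lambda(y))$. It is the only solution by strict convexity, so $w\in\mathcal G(x_0,R)$.

If $\|w\|\le1$, the Cauchy–Schwarz inequality gives $\|w_\parallel\|+\sqrt\kappa\,\|w_\perp\|_\infty\le\sqrt{1+\kappa}$. This is the bound on $A_k$.

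If $w$ is standard Gaussian, then $w_\perp$ has at most $N+1$ coordinates, each of variance at most $1$. By Markov's inequality and a union bound, with probability at least $p$,

$$\|w_\parallel\|^2\le\frac{2k}{1-p},\qquad \|w_\perp\|_\infty^2\le2\log\frac{2(N+1)}{1-p}.$$

Since $\kappa\le k$, this gives the bound on $B_k$ and proves the proposition.

In Corollary 1, the orders of magnitude and the "if" part follow from Theorems 1 and 2 and the $\ell^1$ example. For the converse, the simplex has $\kappa=k(1-k/n)$ when $k\le n/2$, and $\kappa\le n/4\le k/2$ otherwise. In both cases

$$\kappa\le k\Big(1-\frac k{2n}\Big).$$

So both relations fail along any subsequence on which $k/N$ is bounded away from $0$. ∎

### E. Proof of Theorem 3

Only the projection of $w$ onto $\operatorname{Im}\Phi$ affects the solutions, so we may assume that $Q=\operatorname{rank}\Phi$. Then $D=\{\eta:\Phi^*\eta\in K\}$ is a polytope of $\mathbb R^Q$ with $0$ in its interior. Its support function $J'$ is a polyhedral gauge on $\mathbb R^Q$.

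Let $F'$ be a face of $D$ of codimension $j\in\{1,\dots,k\}$. Pick $\eta\in\operatorname{ri}F'$, and let $F$ be the face of $K$ with $\Phi^*\eta\in\operatorname{ri}F$. The set $D_F$ is a face of $D$ and contains a neighborhood of $\eta$ in $L_F$. Hence $D_F=F'$ and $\operatorname{aff}F'=L_F$.

Every $x_0\in\mathcal M_F$ solves $(P_1(\Phi x_0+\eta))$. So does every $x$ with $\Phi x=\Phi x_0$ and $J(x)\le J(x_0)$. By uniqueness, $\mathcal M_F$ is identifiable. As in Lemma 1, uniqueness also implies that $\Phi$ is injective on $T_F$. Therefore $d(F)=\dim E_F=j$.

For $x\in\mathcal M_F$, the linear form $\langle\Phi x,\cdot\rangle$ is at most $J(x)$ on $D$, with equality exactly on $D_F$. Thus $\partial J'(\Phi x)=F'$.

Now let $x_0\in\mathcal M_F$ and $w\in\mathcal G(x_0,R)$, with parameter $\lambda$ and solution $x^\star$. Then

$$(y-\Phi x^\star)/\lambda\in D_F=\partial J'(\Phi x^\star).$$

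So $\Phi x^\star$ is the unique solution of the problem with gauge $J'$ and identity operator. It has the same face $F'$ as $\Phi x_0$, and lies within distance $R$ of it.

Consequently, any $R$ that meets Definition 3 on the identifiable models of $(J,\Phi)$ meets it on all models of $(J',\mathrm{Id})$ of dimension $1,\dots,k$. Applying Theorems 1 and 2 in $\mathbb R^Q$ concludes the proof. ∎
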